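# AN ELEMENTARY PROOF OF WEAK CONVERGENCE FOR THE LOCAL ROBUST ESTIMATOR OF THE PICKANDS DEPENDENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

We revisit the local minimum density power divergence estimator of the conditional Pickands dependence function, with tuning parameter $\alpha>0$ and kernel estimated margins. Under Hölder and bandwidth conditions, Escobar-Bach, Goegebeur and Guillou (2018) proved that its estimating equation has a uniformly consistent solution, which has a Gaussian weak limit in $\mathcal C([0,1])$ after normalization. We give a short, self-contained proof of this theorem under local assumptions implied by theirs. Tightness and the effect of estimating the margins are each settled by a variance computation. No Vapnik–Červonenkis classes, entropy bounds or uniform rates for kernel estimators are needed.

*MSC2020 subject classifications.* Primary 62G32, 62G20; secondary 62G05, 60F17.

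*Key words and phrases.* Conditional extreme value copula, density power divergence, estimated margins, tightness.

## 1. Introduction

Extreme value copulas describe the dependence between componentwise maxima, and in many applications this dependence changes with a covariate. Let $(Y^{(1)},Y^{(2)})$ be observed together with $X\in\mathbb R^p$. Suppose that the conditional distribution functions $F_j(\cdot|x)$ of $Y^{(j)}$ given $X=x$ are continuous, and put $U^{(j)}:=F_j(Y^{(j)}|X)$. The model studied here is
$$
\mathbb P\big(U^{(1)}\le u_1,U^{(2)}\le u_2\,\big|\,X=x\big)=C_x(u_1,u_2):=\exp\left(\log(u_1u_2)\,A_0\Big(\frac{\log u_2}{\log(u_1u_2)}\Big|x\Big)\right), \tag{1.1}
$$
for $u_1,u_2\in(0,1)$. The conditional Pickands dependence function $A_0(\cdot|x)$ is convex, with $\max(t,1-t)\le A_0(t|x)\le1$ [Pickands (1981)].

Escobar-Bach, Goegebeur and Guillou (2018), hereafter EGG, estimate $A_0(\cdot|x_0)$ robustly by localizing the density power divergence criterion of Basu et al. (1998). Their main result, Theorem 3.2, treats unknown margins. Under Hölder and bandwidth conditions, it gives existence, uniform consistency and weak convergence of the estimator. Its proof relies on three substantial tools:

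- Vapnik–Červonenkis (VC) theory and a functional central limit theorem for classes of functions changing with $n$ [van der Vaart (1998), Theorem 19.28];
- a uniform rate for the estimated margins, derived from an inequality of Giné and Guillou (2001);
- the theory of empirical processes indexed by estimated functions [van der Vaart and Wellner (2007)], combined with a measurable selection theorem.

For known margins, EGG also mention a route through local empirical processes, under different assumptions. We are not aware of any other proof of their main theorem.

In this paper, we prove that theorem without these tools. We use the fact that the score function is bounded and is Lipschitz on the logarithmic scale. As a result, the paths of the score process can be differentiated, and the standard deviation of the derivative is integrable. Tightness then follows from the Cauchy–Schwarz inequality. The same property shows that replacing $U^{(j)}$ by an estimate $\check U^{(j)}$ changes the score by at most a multiple of
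$$
\max_{j=1,2}\ \min\left(1,\frac{|\check U^{(j)}-U^{(j)}|}{U^{(j)}(1-U^{(j)})}\right),
$$
for all values of the parameters at once. The expectation of this quantity involves the estimated margins at one observation only, where a conditional mean and variance are enough to control it. The hypotheses become weaker along the way. They concern only a neighborhood of $x_0$, the kernel needs no VC structure, and a logarithm disappears from the bandwidth condition.

Several ingredients have a history. The estimator, the use of a key statistic and the comparison with the case of known margins are due to EGG. The logarithmic scale, and the derivative computed in Appendix A.2, underlie the estimator of Capéraà, Fougères and Genest (1997). See Segers (2007), and Gudendorf and Segers (2011), who obtain its functional limit by VC arguments. Our Cauchy–Schwarz step is a weighted form of the one-dimensional Sobolev embedding. Weights that blow up at the boundary appear, within weighted empirical process theory, in Genest and Segers (2009) and Berghaus, Bücher and Volgushev (2017). The binomial bound for the kernel weights is standard in nonparametric regression [Györfi et al. (2002)], and the local solution of an estimating equation goes back to Cramér (1946). For estimated conditional margins in general copula models, we refer to Veraverbeke, Omelka and Gijbels (2011) and Portier and Segers (2018).

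Section 2 defines the estimator and deals with known margins. Section 3 passes to estimated margins, states the main theorem and checks that it contains that of EGG. The Appendix contains the proofs.

## 2. Case of known margins

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i=1,\dots,n$, be an independent sample from model (1.1), and let $X$ have density $f$. We fix $x_0\in\mathbb R^p$ and $\alpha>0$, and abbreviate $A(t):=A_0(t|x_0)$. We also fix a norm $\|\cdot\|$ on $\mathbb R^p$, with closed balls $B_x(r)$. The supremum norm is written $\|\cdot\|_\infty$, and $\rightsquigarrow$ denotes weak convergence in $\mathcal C([0,1])$.

### 2.1. The estimator and its score function

For $u=(u_1,u_2)\in(0,1]^2$ and $t\in[0,1]$, set
$$
z_t(u):=\min\left(\frac{-\log u_1}{1-t},\frac{-\log u_2}{t}\right),
$$
with $y/0:=\infty$ for $y>0$ and $0/0:=0$. Then $t\mapsto z_t(u)$ is finite and continuous. The value given to $0/0$ matters only for this continuity, and no bound below depends on it.

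Put $Z_t:=z_t(U^{(1)},U^{(2)})$, and let $U_i^{(j)}$ and $Z_{t,i}$ be the variables built from the $i$th observation. By (1.1),
$$
\mathbb P(Z_t>z|X=x)=C_x(e^{-(1-t)z},e^{-tz})=e^{-zA_0(t|x)},\qquad z>0. \tag{2.1}
$$
EGG fit this exponential law near $x_0$ through the criterion
$$
\widehat\Delta_{\alpha,x_0,t}(a):=\frac{a^\alpha}{n}\sum_{i=1}^nK_h(x_0-X_i)\left\{\frac1{1+\alpha}-\Big(1+\frac1\alpha\Big)e^{-\alpha aZ_{t,i}}\right\},\qquad a>0,
$$
where $K_h:=h^{-p}K(\cdot/h)$ for a kernel $K$ and a nonrandom bandwidth $h=h_n>0$. After division by $a^{\alpha-1}$, the equation $\widehat\Delta_{\alpha,x_0,t}'(a)=0$ reads
$$
\frac1n\sum_{i=1}^nK_h(x_0-X_i)\,\psi(aZ_{t,i})=0,\qquad \psi(z):=\frac{\alpha}{1+\alpha}-(1+\alpha)(1-z)e^{-\alpha z}. \tag{2.2}
$$

Let $\mathcal L$ be the set of bounded, continuously differentiable functions $g$ on $[0,\infty)$ with $L_g:=\sup_z|zg'(z)|<\infty$. Every $g\in\mathcal L$ satisfies
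$$
|g(e^\theta z)-g(z)|\le L_g|\theta|,\qquad z\ge0,\ \theta\in\mathbb R. \tag{2.3}
$$
We shall use three members of $\mathcal L$: the constant $1$, the score $\psi$, and
$$
\chi(z):=z\psi'(z)=(1+\alpha)z(1+\alpha-\alpha z)e^{-\alpha z}.
$$
With $\mu(g):=\int_0^\infty g(z)e^{-z}dz$, direct integration gives
$$
\mu(\psi)=0,\qquad \mu(\chi)=\frac{1+\alpha^2}{(1+\alpha)^2}. \tag{2.4}
$$
Our key statistic is
$$
T_n(g,t):=\frac1n\sum_{i=1}^nK_h(x_0-X_i)\,g\big(A(t)Z_{t,i}\big),\qquad g\in\mathcal L,\ t\in[0,1].
$$

### 2.2. Asymptotic properties of $T_n$

We work under the following conditions.

**Assumption $(\mathcal D)$.** The density $f$ is continuous and positive at $x_0$.

**Assumption $(\mathcal A)$.** For some $r,M_A,\eta_A>0$, the bound $|A_0(t|x)-A(t)|\le M_A\|x-x_0\|^{\eta_A}$ holds whenever $x\in B_{x_0}(r)$ and $t\in[0,1]$.

**Assumption $(\mathcal K_1)$.** The kernel $K$ is a bounded probability density that vanishes outside $B_0(1)$.

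We begin with the mean of $T_n$.

**Lemma 2.1.** *Assume $(\mathcal D)$, $(\mathcal A)$, $(\mathcal K_1)$ and $h\to0$. Then $\mathbb E[K_h(x_0-X)]\to f(x_0)$ and, for each $g\in\mathcal L$,*
$$
\sup_{t\in[0,1]}\big|\mathbb E[T_n(g,t)]-\mu(g)\,\mathbb E[K_h(x_0-X)]\big|=O(h^{\eta_A}).
$$

The next result describes the fluctuations around the mean.

**Theorem 2.1.** *Assume $(\mathcal D)$, $(\mathcal A)$, $(\mathcal K_1)$, $h\to0$ and $nh^p\to\infty$. For each $g\in\mathcal L$,*
$$
\sqrt{nh^p}\,\big(T_n(g,\cdot)-\mathbb E[T_n(g,\cdot)]\big)\rightsquigarrow W^g,
$$
*where $W^g$ is a centered Gaussian process with continuous paths and*
$$
\operatorname{Cov}(W^g_t,W^g_s)=\|K\|_2^2\,f(x_0)\,\mathbb E\big[g(A(t)Z_t)\,g(A(s)Z_s)\,\big|\,X=x_0\big].
$$

Under these assumptions, the two results together give
$$
\|T_n(g,\cdot)-f(x_0)\mu(g)\|_\infty=o_{\mathbb P}(1),\qquad g\in\mathcal L. \tag{2.5}
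$$
Since $\mu(\psi)=0$, they also give
$$
\sqrt{nh^p}\;T_n(\psi,\cdot)\rightsquigarrow W^\psi\qquad\text{if }\sqrt{nh^p}\,h^{\eta_A}\to0. \tag{2.6}
$$

### 2.3. Asymptotic properties of $\widehat A_{\alpha,n}(t|x_0)$

Properties (2.5) and (2.6) determine the behavior of the estimator.

**Theorem 2.2.** *Let $\alpha>0$, and let the assumptions of Theorem 2.1 hold.*

(i) *There are random elements $\widehat A_{\alpha,n}(\cdot|x_0)$ of $\mathcal C([0,1])$ which, with probability tending to one, solve (2.2) for all $t\in[0,1]$, and which satisfy*
$$
\|\widehat A_{\alpha,n}(\cdot|x_0)-A\|_\infty=o_{\mathbb P}(1).
$$
*Any other uniformly consistent sequence of solutions coincides with this one with probability tending to one.*

(ii) *If also $\sqrt{nh^p}\,h^{\eta_A}\to0$, then*
$$
\sqrt{nh^p}\,\big(\widehat A_{\alpha,n}(\cdot|x_0)-A\big)\rightsquigarrow N,
$$
*where $N$ is a tight centered Gaussian process with*
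$$
\operatorname{Cov}(N_t,N_s)=\frac{\|K\|_2^2A(t)A(s)}{f(x_0)}\,\frac{(1+\alpha)^4}{(1+\alpha^2)^2}\;\mathbb E\big[\psi(A(t)Z_t)\,\psi(A(s)Z_s)\,\big|\,X=x_0\big]. \tag{2.7}
$$

Appendix A.4 expands (2.7) into the matrix form given in Theorem 2.4 of EGG. Hence $N$ is their limiting process.

## 3. Case of unknown margins

When $F_1$ and $F_2$ are unknown, EGG estimate them with a second nonrandom bandwidth $c=c_n>0$:
$$
F_{n,j}(y|x):=\frac{\sum_{k=1}^nK_c(x-X_k)\,\mathbb 1_{\{Y_k^{(j)}\le y\}}}{\sum_{k=1}^nK_c(x-X_k)},\qquad j=1,2.
$$
Set $\check U_i^{(j)}:=F_{n,j}(Y_i^{(j)}|X_i)$ and $\check Z_{t,i}:=z_t(\check U_i^{(1)},\check U_i^{(2)})$. The estimating equation becomes
$$
\frac1n\sum_{i=1}^nK_h(x_0-X_i)\,\psi(a\check Z_{t,i})=0. \tag{3.1}
$$
We write $\check T_n(g,t)$ for the statistic $T_n(g,t)$ computed from the $\check Z_{t,i}$. Two more conditions are required.

**Assumption $(\mathcal F)$.** For some $r,M_F,\eta_F>0$, the bound $|F_j(y|x)-F_j(y|x')|\le M_F\|x-x'\|^{\eta_F}$ holds whenever $x,x'\in B_{x_0}(r)$, $y\in\mathbb R$ and $j=1,2$.

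**Assumption $(\mathcal K_2)$.** In addition to $(\mathcal K_1)$, we have $K\ge m$ on $B_0(\delta)$ for some $m>0$ and $\delta\in(0,1]$.

Under $(\mathcal K_2)$ we have $K(0)>0$, so each $\check U_i^{(j)}$ is well defined and lies in $(0,1]$. We measure its error by
$$
d(u,v):=\min\left(1,\frac{|v-u|}{u(1-u)}\right),\qquad u\in(0,1),\ v\in(0,1].
$$
The first lemma is deterministic. It removes the supremum over $t$ from the problem.

**Lemma 3.1.** *For $g\in\mathcal L$, $u\in(0,1)^2$ and $v\in(0,1]^2$,*
$$
\sup_{a>0,\ t\in[0,1]}\big|g(az_t(v))-g(az_t(u))\big|\le4(\|g\|_\infty+L_g)\max_{j=1,2}d(u_j,v_j).
$$

The second lemma bounds the error at a single observation.

**Lemma 3.2.** *Assume $(\mathcal D)$, $(\mathcal F)$ and $(\mathcal K_2)$, and let $0<\eta<\eta_F$. There are $r_0,M>0$ such that, for all $n$, all $c\le r_0$ and $j=1,2$,*
$$
\mathbb E\big[d(U_1^{(j)},\check U_1^{(j)})\,\big|\,X_1\big]\le M\big((nc^p)^{-1/2}+c^\eta\big)\qquad\text{a.s. on }\{X_1\in B_{x_0}(r_0)\}.
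$$

Together, the lemmas compare $\check T_n$ with $T_n$.

**Theorem 3.1.** *Assume $(\mathcal D)$, $(\mathcal F)$, $(\mathcal K_2)$ and $h,c\to0$. For each $g\in\mathcal L$ and $0<\eta<\eta_F$,*
$$
\mathbb E\,\|\check T_n(g,\cdot)-T_n(g,\cdot)\|_\infty=O\big((nc^p)^{-1/2}+c^\eta\big).
$$

We can now state the main theorem.

**Theorem 3.2.** *Let $\alpha>0$. Assume $(\mathcal D)$, $(\mathcal A)$, $(\mathcal F)$ and $(\mathcal K_2)$, and let $h,c\to0$ with $nh^p\to\infty$ and $nc^p\to\infty$.*

(i) *There are random elements $\check A_{\alpha,n}(\cdot|x_0)$ of $\mathcal C([0,1])$ which, with probability tending to one, solve (3.1) for all $t\in[0,1]$, and which satisfy*
$$
\sup_{t\in[0,1]}|\check A_{\alpha,n}(t|x_0)-A_0(t|x_0)|=o_{\mathbb P}(1).
$$
*Any other uniformly consistent sequence of solutions coincides with this one with probability tending to one.*

(ii) *If also, for some $0<\eta<\eta_F$,*
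$$
h/c\to0,\qquad\sqrt{nh^p}\,c^\eta\to0,\qquad\sqrt{nh^p}\,h^{\eta_A}\to0, \tag{3.2}
$$
*then, with $N$ as in Theorem 2.2,*
$$
\sqrt{nh^p}\,\big(\check A_{\alpha,n}(\cdot|x_0)-A_0(\cdot|x_0)\big)\rightsquigarrow N\qquad\text{in }\mathcal C([0,1]).
$$

Let us check that this contains Theorem 3.2 of EGG. There, $x_0$ is interior to the support $S_X$ of $f$, and $f$ is bounded away from zero and Hölder of order $\eta_f$ on $S_X$. This gives $(\mathcal D)$. Their Hölder conditions on $A_0$ and on the $F_j$ give $(\mathcal A)$ and $(\mathcal F)$, with $\eta_A=\eta_{A_0}$ and $\eta_F=\min(\eta_{F_1},\eta_{F_2})$. Their kernel condition is $(\mathcal K_2)$ together with a requirement on subgraphs.

Their bandwidths satisfy $h,c\to0$, $nh^p\to\infty$ and
$$
\max\Big((h/c)^{p/2}|\log c|^{q/2},\ \sqrt{nh^p}\,c^\eta\Big)\to0,
$$
with $q>1$ and $0<\eta<\eta_F$. This implies the first two conditions in (3.2), and hence also $nc^p\to\infty$. For weak convergence they add $\sqrt{nh^p}\,h^{\min(\eta_f,\eta_{A_0})}\to0$, which implies the third. Their condition (3.5) on the shape of $S_X$ is not needed.

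## APPENDIX: PROOFS OF THE RESULTS

Besides Slutsky's lemma and the continuous mapping theorem, we use two textbook facts.

(a) *Lindeberg's theorem for bounded summands.* Consider sums of independent centered random vectors whose summands are bounded by constants $\epsilon_n\to0$. If the covariance matrices of the sums converge to $\Gamma$, then the sums converge in law to $\mathcal N(0,\Gamma)$ [van der Vaart (1998), Proposition 2.27].

(b) *Weak convergence in $\mathcal C([0,1])$.* A tight sequence whose finite dimensional distributions converge is weakly convergent. Closed, bounded, equicontinuous sets are compact [Billingsley (1999), Section 7].

The letter $M$ denotes finite constants that do not depend on $n$, $t$ or the bandwidths, and may change from line to line. Under $(\mathcal D)$ and $(\mathcal K_1)$, if $\varphi$ is bounded, measurable and continuous at $x_0$, then for $k=1,2$ and $h\to0$,
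$$
h^{(k-1)p}\,\mathbb E\big[K_h^k(x_0-X)\varphi(X)\big]=\int K^k(u)\,(\varphi f)(x_0-hu)\,du\longrightarrow\varphi(x_0)f(x_0)\int K^k(u)\,du. \tag{A.1}
$$

### A.1. Proof of Lemma 2.1

The first claim is a case of (A.1). By (2.1), $\mu(g)=\mathbb E[g(A_0(t|x)Z_t)|X=x]$. For $\|x-x_0\|\le h\le r$, inequality (2.3) and the bound $A_0\ge1/2$ therefore give
$$
\big|\mathbb E[g(A(t)Z_t)|X=x]-\mu(g)\big|\le L_g\,|\log A(t)-\log A_0(t|x)|\le2L_gM_Ah^{\eta_A}.
$$
Integrating against $K_h(x_0-x)f(x)\,dx$ proves the second claim. $\square$

### A.2. Proof of Theorem 2.1

Write $W_n(t):=\sqrt{nh^p}\,(T_n(g,t)-\mathbb E[T_n(g,t)])$.

*Finite dimensional distributions.* By $(\mathcal A)$, $C_x\to C_{x_0}$ pointwise as $x\to x_0$, so the corresponding laws on $(0,1)^2$ converge weakly. The product $g(A(t)Z_t)g(A(s)Z_s)$ is a bounded continuous function of $(U^{(1)},U^{(2)})\in(0,1)^2$. Its conditional expectation $\varphi_{t,s}(x)$ given $X=x$ is thus continuous at $x_0$. By (A.1),
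$$
\operatorname{Cov}(W_n(t),W_n(s))=h^p\,\mathbb E\big[K_h^2(x_0-X)\varphi_{t,s}(X)\big]+O(h^p)\longrightarrow\|K\|_2^2f(x_0)\varphi_{t,s}(x_0).
$$
The summands of $W_n(t)$ are bounded by $2\|K\|_\infty\|g\|_\infty/\sqrt{nh^p}\to0$, so (a) applies.

*Tightness.* Put $\xi_j:=-\log U^{(j)}$ and $\tau:=\xi_2/(\xi_1+\xi_2)$. Given $X$, each $\xi_j$ is standard exponential, and $0<\tau<1$ almost surely. We have
$$
Z_t=\frac{\xi_1}{1-t}\quad\text{for }t\le\tau,\qquad Z_t=\frac{\xi_2}{t}\quad\text{for }t\ge\tau.
$$
The convex function $A$ lies between $\max(t,1-t)$ and $1$, so its slopes lie in $[-1,1]$ and $\log A$ is $2$-Lipschitz. Hence $t\mapsto g(A(t)Z_t)$ is Lipschitz on $[0,1]$, with a random constant, and is the integral of its right derivative $D_t$. As a limit of difference quotients, $D_t$ is jointly measurable in $t$ and the observation. The chain rule gives
$$
|D_t|\le L_g\left(2+\frac{\mathbb 1_{\{t<\tau\}}}{1-t}+\frac{\mathbb 1_{\{t\ge\tau\}}}{t}\right),\qquad0<t<1.
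$$
If $t\ge\tau$, then $\xi_2=tZ_t$, so that $\xi_2\le\sqrt t$ or $Z_t>1/\sqrt t$. Since $\mathbb E[Z_t|X]\le2$ by (2.1), Markov's inequality yields
$$
\mathbb P(t\ge\tau|X)\le\sqrt t+2\sqrt t=3\sqrt t.
$$
In the same way, $\mathbb P(t<\tau|X)\le3\sqrt{1-t}$. It follows that
$$
\mathbb E[D_t^2|X]\le M\sigma^2(t),\qquad\sigma(t):=\{t(1-t)\}^{-3/4}. \tag{A.2}
$$

The function $\sigma$ is integrable on $(0,1)$. By Fubini's theorem, $W_n(t)-W_n(s)=\int_s^t\dot W_n(y)\,dy$, where
$$
\dot W_n(t):=\sqrt{\frac{h^p}{n}}\sum_{i=1}^n\Big(K_h(x_0-X_i)D_{t,i}-\mathbb E[K_h(x_0-X)D_t]\Big)
$$
and $D_{t,i}$ is $D_t$ for the $i$th observation. Independence, (A.2) and (A.1) give, for large $n$,
$$
\mathbb E[\dot W_n^2(t)]\le h^p\,\mathbb E[K_h^2(x_0-X)D_t^2]\le M\sigma^2(t).
$$
Thus $R_n:=W_n^2(0)+\int_0^1\dot W_n^2(y)/\sigma(y)\,dy$ satisfies $\mathbb E[R_n]=O(1)$. By the Cauchy–Schwarz inequality, on $\{R_n\le\lambda\}$ the path $W_n$ belongs to
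$$
\Big\{\omega\in\mathcal C([0,1]):\ \omega^2(0)\le\lambda,\ \ |\omega(t)-\omega(s)|^2\le\lambda\int_s^t\sigma(y)\,dy\ \text{ for all }s\le t\Big\}.
$$
This set is compact by (b), and $\mathbb P(R_n>\lambda)\le M/\lambda$ for large $n$. So $(W_n)$ is tight, and (b) completes the proof. $\square$

### A.3. Proof of Theorem 2.2

The argument uses only the continuity of the paths $t\mapsto Z_{t,i}\in[0,\infty)$, property (2.5) and, for part (ii), property (2.6).

(i) Substitute $a=e^\theta A(t)$ in (2.2), and call the left-hand side
$$
\Psi_n(t,\theta):=\frac1n\sum_{i=1}^nK_h(x_0-X_i)\,\psi\big(e^\theta A(t)Z_{t,i}\big).
$$
Then $\Psi_n(t,0)=T_n(\psi,t)$, and differentiation in $\theta$ replaces $\psi$ by $\chi$. Let $J:=f(x_0)\mu(\chi)>0$. Applying (2.3) to $\chi$ gives, for all $t$ and $\theta$,
$$
|\partial_\theta\Psi_n(t,\theta)-J|\le\varepsilon_n(\theta):=\|T_n(\chi,\cdot)-J\|_\infty+L_\chi\,T_n(1,0)\,|\theta|. \tag{A.3}
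$$
Take $\theta_0:=\mu(\chi)/(4L_\chi)$. By (2.5), $\varepsilon_n(\theta_0)\to J/4$ and $\|T_n(\psi,\cdot)\|_\infty\to0$ in probability. Hence the event
$$
\Omega_n:=\big\{\varepsilon_n(\theta_0)\le J/2,\ \ \|T_n(\psi,\cdot)\|_\infty<J\theta_0/2\big\}
$$
has probability tending to one.

On $\Omega_n$, every function $\Psi_n(t,\cdot)$ has derivative at least $J/2$ on $[-\theta_0,\theta_0]$. It is therefore negative at $-\theta_0$, positive at $\theta_0$, and has exactly one zero $\theta_n(t)$ in between. Moreover,
$$
|\theta_n(t)-\theta|\le\frac2J\,|\Psi_n(t,\theta)|,\qquad|\theta|\le\theta_0. \tag{A.4}
$$
Set $\theta_n:=0$ outside $\Omega_n$, and define $\widehat A_{\alpha,n}(t|x_0):=A(t)e^{\theta_n(t)}$.

Each $\theta_n(t)$ is measurable: on $\Omega_n$ and for $|\theta|\le\theta_0$, we have $\theta_n(t)\le\theta$ if and only if $\Psi_n(t,\theta)\ge0$. Taking $\theta=\theta_n(s)$ in (A.4) and letting $t\to s$ shows that $\theta_n$ is continuous. Taking $\theta=0$ gives
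$$
\|\theta_n\|_\infty\le\frac2J\,\|T_n(\psi,\cdot)\|_\infty=o_{\mathbb P}(1), \tag{A.5}
$$
which proves uniform consistency.

Since $A\ge1/2$, any uniformly consistent sequence of solutions lies between $e^{-\theta_0}A$ and $e^{\theta_0}A$ with probability tending to one. On $\Omega_n$ it must then equal the solution just constructed.

(ii) By (2.6) and (A.5), $\|\theta_n\|_\infty=O_{\mathbb P}((nh^p)^{-1/2})$. On $\Omega_n$, integrating (A.3) between $0$ and $\theta_n(t)$ gives
$$
\|T_n(\psi,\cdot)+J\theta_n\|_\infty\le\|\theta_n\|_\infty\,\varepsilon_n(\|\theta_n\|_\infty)=o_{\mathbb P}\big((nh^p)^{-1/2}\big).
$$
Also $|e^{\theta_n}-1-\theta_n|\le e^{\theta_0}\theta_n^2$. Consequently, uniformly in $t$,
$$
\sqrt{nh^p}\,\big(\widehat A_{\alpha,n}(t|x_0)-A(t)\big)=-\frac{A(t)}{J}\sqrt{nh^p}\;T_n(\psi,t)+o_{\mathbb P}(1).
$$
By (2.6), the right-hand side converges weakly to $N:=-AW^\psi/J$. Theorem 2.1 and (2.4) give the covariance (2.7). $\square$

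### A.4. Explicit form of the covariance

Write $\psi=v_\alpha^T\phi$, where
$$
v_\alpha:=\Big(\frac{\alpha}{1+\alpha},\,-(1+\alpha),\,1+\alpha\Big)^T,\qquad\phi(z):=\big(1,\,e^{-\alpha z},\,ze^{-\alpha z}\big)^T.
$$
With $\Sigma(t,s):=(1+\alpha)^2\,\mathbb E[\phi(A(t)Z_t)\phi(A(s)Z_s)^T|X=x_0]$, formula (2.7) becomes
$$
\operatorname{Cov}(N_t,N_s)=\frac{\|K\|_2^2A(t)A(s)}{f(x_0)}\,\frac{(1+\alpha)^2}{(1+\alpha^2)^2}\;v_\alpha^T\Sigma(t,s)v_\alpha.
$$
We have $\phi(0)=(1,1,0)^T$, $\mu(\phi)=(1,(1+\alpha)^{-1},(1+\alpha)^{-2})^T$ and
$$
\phi(A(t)Z_t)-\phi(0)=A(t)\int_0^\infty\phi'(A(t)u)\,\mathbb 1_{\{Z_t>u\}}\,du.
$$
Multiplying this identity by its transpose at $s$ and taking expectations yields
$$
\begin{aligned}
\Sigma(t,s)={}&\begin{pmatrix}(1+\alpha)^2&1+\alpha&1\\1+\alpha&1-\alpha^2&1\\1&1&0\end{pmatrix}\\
&+(1+\alpha)^2A(t)A(s)\int_{\mathbb R_+^2}\phi'(A(t)u)\,\phi'(A(s)v)^T\,G_{t,s}(u,v|x_0)\,du\,dv,
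\end{aligned}
$$
where $G_{t,s}(u,v|x_0):=\mathbb P(Z_t>u,Z_s>v|X=x_0)$. Since $\phi'(z)=e^{-\alpha z}(0,-\alpha,1-\alpha z)^T$, this is, entry by entry, the matrix in Theorem 2.4 of EGG.

### A.5. Proof of Lemma 3.1

Let $\bar d:=\max_jd(u_j,v_j)$. If $\bar d\ge1/2$, the left-hand side is at most $2\|g\|_\infty\le4\|g\|_\infty\bar d$.

If $\bar d<1/2$, then $|v_j-u_j|\le\bar d\,u_j(1-u_j)$ for $j=1,2$. Every $y$ between $u_j$ and $v_j$ thus satisfies $y\ge u_j/2$ and $1-y\ge(1-u_j)/2$. For such $y$,
$$
\Big|\frac{d}{dy}\log(-\log y)\Big|=\frac1{y|\log y|}\le\frac1{y(1-y)}\le\frac4{u_j(1-u_j)}.
$$
Both ratios $\log v_j/\log u_j$ therefore lie in $[e^{-4\bar d},e^{4\bar d}]$. So does $z_t(v)/z_t(u)$, for every $t$. By (2.3), the left-hand side is at most $4L_g\bar d$. $\square$

### A.6. Proof of Lemma 3.2

Choose $r_0$ so that the bound in $(\mathcal F)$ and the inequality $f\ge f(x_0)/2$ both hold on $B_{x_0}(2r_0)$. We work on $\{X_1\in B_{x_0}(r_0)\}$ and drop the index $j$. Put
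$$
w_k:=\frac{K_c(X_1-X_k)}{\sum_{l=1}^nK_c(X_1-X_l)},\qquad w:=\max_kw_k,\qquad\beta:=M_Fc^{\eta_F},\qquad V:=U_1(1-U_1).
$$
The weights sum to one, and $\check U_1=w_1+\sum_{k\ge2}w_k\mathbb 1_{\{Y_k\le Y_1\}}$. We integrate out $Y_2,\dots,Y_n$, then $Y_1$, and finally $X_2,\dots,X_n$.

Given $\mathcal H:=\sigma(X_1,\dots,X_n,Y_1)$, the indicators with $k\ge2$ are independent Bernoulli variables with means $\pi_k:=F(Y_1|X_k)$. If $w_k>0$, then $\|X_k-X_1\|\le c$. In that case $(\mathcal F)$ gives $|\pi_k-U_1|\le\beta$, and hence $\pi_k(1-\pi_k)\le V+\beta$. It follows that
$$
\big|\mathbb E[\check U_1|\mathcal H]-U_1\big|\le w+\beta,\qquad\operatorname{Var}(\check U_1|\mathcal H)\le w(V+\beta).
$$
As $\sqrt{w\beta}\le w+\beta$, we obtain
$$
\mathbb E\big[|\check U_1-U_1|\,\big|\,\mathcal H\big]\le\sqrt{wV}+2w+2\beta.
$$
Let $\rho:=\eta/\eta_F\in(0,1)$. Since $\min(1,2y)\le2y^\gamma$ for $y\ge0$ and $0<\gamma\le1$,
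$$
\begin{aligned}
\mathbb E[d(U_1,\check U_1)|\mathcal H]&\le\Big(\frac wV\Big)^{1/2}+\min\Big(1,\frac{2w}V\Big)+\min\Big(1,\frac{2\beta}V\Big)\\
&\le3\Big(\frac wV\Big)^{1/2}+2\Big(\frac\beta V\Big)^{\rho}.
\end{aligned}
$$

Given $X_1,\dots,X_n$, the weight $w$ is fixed and $U_1$ is uniform on $(0,1)$. Both $\{u(1-u)\}^{-1/2}$ and $\{u(1-u)\}^{-\rho}$ are integrable on $(0,1)$, so
$$
\mathbb E[d(U_1,\check U_1)|X_1,\dots,X_n]\le M(\sqrt w+c^\eta). \tag{A.6}
$$

Finally, let $\nu$ be the number of $k\ge2$ with $\|X_k-X_1\|\le\delta c$. By $(\mathcal K_2)$, $w\le\|K\|_\infty/\{m(1+\nu)\}$. Given $X_1$, the count $\nu$ is binomial with $n-1$ trials and success probability
$$
\kappa\ge\tfrac12f(x_0)\operatorname{vol}(B_0(1))\,(\delta c)^p.
$$
Therefore
$$
\mathbb E\Big[\frac1{1+\nu}\Big|X_1\Big]=\int_0^1\mathbb E[s^\nu|X_1]\,ds=\int_0^1(1-\kappa+\kappa s)^{n-1}ds\le\frac1{n\kappa}.
$$
Jensen's inequality gives $\mathbb E[\sqrt w|X_1]\le M(nc^p)^{-1/2}$, and the lemma follows from (A.6). $\square$

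### A.7. Proof of Theorem 3.1

Apply Lemma 3.1, with $a=A(t)$, to each term of $\check T_n-T_n$. Since the observations are exchangeable,
$$
\mathbb E\,\|\check T_n(g,\cdot)-T_n(g,\cdot)\|_\infty\le M\sum_{j=1}^2\mathbb E\big[K_h(x_0-X_1)\,d(U_1^{(j)},\check U_1^{(j)})\big].
$$
For large $n$ we have $h,c\le r_0$. Lemma 3.2 then bounds the right-hand side by
$$
M\big((nc^p)^{-1/2}+c^\eta\big)\,\mathbb E[K_h(x_0-X)],
$$
and the last factor is bounded by (A.1). $\square$

### A.8. Proof of Theorem 3.2

The paths $t\mapsto\check Z_{t,i}$ are continuous, with values in $[0,\infty)$. Since $c\to0$ and $nc^p\to\infty$, Theorem 3.1 shows that (2.5) holds for $\check T_n$. Under (3.2), it also shows that
$$
\sqrt{nh^p}\;\mathbb E\,\|\check T_n(\psi,\cdot)-T_n(\psi,\cdot)\|_\infty=O\big((h/c)^{p/2}+\sqrt{nh^p}\,c^\eta\big)\longrightarrow0,
$$
so that (2.6) holds for $\check T_n$, with the same limit $W^\psi$. These are the only properties used in Appendix A.3. That argument, with $\check Z_{t,i}$ in place of $Z_{t,i}$, proves both parts of the theorem. $\square$
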